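\documentclass{article}
\usepackage{times}
\usepackage{bm}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}
\usepackage[left=35truemm,right=35truemm]{geometry}

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{asm}{Assumption}
\newtheorem{lmm}{Lemma}
\newtheorem{crl}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bp}{\bm{p}}
\newcommand{\tbp}{\tilde{\bm{p}}}

\title{How Many Rounds of Alternate Estimation\\
Can Positive and Unlabeled Data Support?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Alternate estimation} learns from positive and unlabeled data by training a classifier and updating the class-prior in turn. With infinite data, its $k$th iterate decreases to the class-prior as $k$ grows. We ask how accurately this iterate can be estimated from $n$ samples, and we determine the minimax risk up to constants for every $k$. For Lipschitz densities in dimension $d$, the $k$th iterate can be estimated consistently if and only if $k=o(n^{1/(d+1)}(\log n)^{(2d+1)/(d+1)})$. For $s$-H\"older densities with the positive density bounded away from zero, rounds are far cheaper: the risk is of order $(\log n/n)^{s/(2s+d)}\min\{1,\log(k+1)/\log n\}$. A debiased form of the iteration attains these rates. For Lipschitz densities, the original algorithm with a histogram model is optimal up to logarithmic factors.
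\end{abstract}

\section{Introduction}
This paper concerns binary classification when only positive and unlabeled examples are observed (PU learning) \citep{elkan}. In the case-control scenario the two datasets are drawn separately, and an unbiased estimate of the classification risk requires the class-prior $\pi$ of the unlabeled data \citep{duplessis}.

\citet{kato} proposed to find $\pi$ and the classifier together. Their algorithm trains a classifier under the current class-prior, replaces the class-prior by the average prediction on the unlabeled data, and repeats. They showed that the population iterates $\pi^{(k)}$ decrease to $\pi$ when the densities are Lipschitz. Their bound on the gap is of order $k^{-1/d}$, so many rounds may be needed, and their experiments use $150$. All of these rounds reuse one finite sample. It is therefore natural to ask \emph{for how many rounds a sample of size $n$ can follow the population algorithm, and with what accuracy}.

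Existing guarantees do not answer this question. \citet{blanchard} showed that estimators of $\pi$ can converge arbitrarily slowly. Rates have been obtained under further conditions, such as an anchor set \citep{scott}, separability in a kernel space \citep{ramaswamy}, or smoothness together with mass conditions \citep{reeve}. \citet{ivanov} and \citet{garg} also use alternating schemes, but the finite-sample theorem of \citet{garg} treats one fixed classifier. We know of no earlier finite-sample bound, upper or lower, for the iterates.

The closest work is on estimating non-smooth functionals. One round computes a functional of $L_1$ type. Such functionals have been studied through polynomial approximation and moment matching, in Gaussian models \citep{lns,cailow,hjm} and for discrete distributions \citep{jhw,liuoh}. The same tools apply to entropy \citep{wuyang,hjww}, and we use both of them. Infinitely many rounds compute the extreme value of a function, for which the sup-norm rate is the classical answer in Gaussian noise \citep{lepski}. Our contribution is the range between these two ends.

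We determine the minimax risk of estimating $\pi^{(k)}$ jointly in $n$ and $k$, including all logarithmic factors. Adding up the errors of single rounds would cost a factor $k$. The true cost is a power of $k$ below one if the densities may be small, and at most of order $\log k$ if the positive density is bounded below. The upper bounds rest on a split of the error of a round into a part that accumulates and a part that does not. The lower bounds rest on a one-sided form of moment matching.

\section{Formulation of PU Learning}
Let $\X=[0,1]^d$. We observe $n$ i.i.d.\ points from the positive density $p_+(\bm x)=p(\bm x|y=+1)$ and, independently, $n'\ge n$ i.i.d.\ points from the marginal density $p(\bm x)$. For a candidate class-prior $\kappa$ and a score function $f:\X\to[0,1-\epsilon]$, the PU risk with the logarithmic loss is
\[
R^\kappa(f)=-\kappa\int p_+\log f+\kappa\int p_+\log(1-f)-\int p\log(1-f).
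\]
We fix $\epsilon\in(0,1)$ and write
\[
\lambda=1-\epsilon,\qquad \bp=(p_+,p),\qquad S=p_++p,\qquad g_\kappa=\kappa p_+-\lambda p,\qquad L=\log n .
\]
For $\bm z\in\mathbb C^2$, we put $\|\bm z\|=|z_1|+|z_2|$.

\section{Alternate Estimation from Finite Samples}
We first recall the population iteration. We then state the minimax rates, and finally describe estimators that attain them.

\subsection{Iterates in Population}
Fix an initial value $\pi^{(0)}=w\in(0,\lambda)$. Pointwise minimization shows that $R^\kappa$ is minimized by $f=\min(\kappa p_+/p,\lambda)$. Averaging this function over $p$ gives the update of \citet[Lemmas 1 and 2]{kato}:
\begin{equation}\label{eq:T}
\pi^{(k+1)}=T(\pi^{(k)}),\qquad T(\kappa)=\int\min(\kappa p_+,\lambda p)=\kappa-\phi(\kappa),\qquad \phi(\kappa)=\int(g_\kappa)_+ .
\end{equation}
Both $T$ and $\phi$ are nondecreasing and $1$-Lipschitz on $\mathbb R$.

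If $W=\lambda p(X)/p_+(X)$ with $X\sim p_+$, then $\pi^{(k+1)}=\E\min(\pi^{(k)},W)$. This is the optimal stopping recursion of \citet{moser} for selecting a small value among $k$ draws of $W$. It suggests that the $k$th iterate is sensitive to regions of positive-class probability about $1/k$.

\subsection{Minimax Risk of the $k$th Iterate}
\paragraph{Assumptions:} Let $s>0$, $B>0$ and $0\le b<1$, and put $\ell=\lceil s\rceil-1$.
\begin{asm}\label{asm1}
The densities $p_+$ and $p$ and their derivatives up to order $\ell$ are bounded by $B$ on $\X$. The derivatives of order $\ell$ are $(s-\ell)$-H\"older with constant $B$. Moreover, $p_+\ge b$ on $\X$.
\end{asm}
\begin{asm}\label{asm2}
The class-prior is $\pi=\sup\{\kappa:\kappa p_+\le\lambda p\text{ on }\X\}$, and $\pi\le w$.
\end{asm}
For $s=1$ and $b=0$, these are the Lipschitz and identifiability assumptions of \citet{kato}, imposed on the cube. They imply that $\pi^{(k)}$ decreases to $\pi$, so we set $\pi^{(\infty)}=\pi$.

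\begin{dfn}[Minimax risk of the $k$th iterate]
For $k\in\{1,2,\dots,\infty\}$, let
\[
\mathcal R(n,n',k)=\inf_{\hat\pi}\sup_{\bp}\E|\hat\pi-\pi^{(k)}|,
\]
where $\hat\pi$ ranges over all estimators and $\bp$ over all pairs satisfying Assumptions \ref{asm1} and \ref{asm2}.
\end{dfn}

Throughout, $B$ is at least a constant $B_0(s,d)$ and $n$ is sufficiently large. The threshold for $n$, the positive constants $c$ and $C$, and the constants in $\asymp$ may depend on $s,d,B,b,\epsilon$ and $w$. \emph{They never depend on $k$, $n$ or $n'$.}

\subsubsection{Theoretical Guarantees}
The theorems rest on three lemmas. All proofs are in the Appendix.

\begin{lmm}\label{lem:stable}
Let $u,u'\ge0$. Suppose that, for all $\kappa\in[0,1]$,
\begin{equation}\label{eq:sandwich}
\int(g_\kappa-uS)_+-u'\le\hat\phi(\kappa)\le\int(g_\kappa+uS)_++u'.
\end{equation}
Let $\hat\pi^{(0)}=w$, and let $\hat\pi^{(i+1)}$ be the point of $[0,1]$ nearest to $\hat\pi^{(i)}-\hat\phi(\hat\pi^{(i)})$. Then
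$|\hat\pi^{(k)}-\pi^{(k)}|\le4u/\lambda+ku'$ for every finite $k$.
\end{lmm}

For the next lemma, divide $\X$ into $N=h^{-d}$ cubes of side $h$. Put $v=L/(nh^d)$, and let $H_Q=\sup_QS$ for each cube $Q$.

\begin{lmm}\label{lem:entire}
There are $\alpha,\eta>0$, depending only on $s,d$ and $B$, with the following property. Suppose that Assumption \ref{asm1} holds and $N\ge n^{d/(4s+2d)}$. Let $\tbp:\X\to\mathbb R^2$ be a given function and $\mathcal Q$ a given family of the cubes. For each $Q\in\mathcal Q$, let a number $t_Q$ and an entire function $F_Q$ on $\mathbb C^2$, real on $\mathbb R^2$, be given such that
\begin{gather}
h^s\le t_Q,\qquad \sup_Q\|\tbp-\bp\|\le t_Q,\qquad H_Qv\le t_Q^2,\label{eq:t}\\
|F_Q(\tbp(\bm x)+\bm z)-F_Q(\tbp(\bm x))|\le t_Q\,e^{\alpha L(1+\|\bm z\|/t_Q)}\qquad(\bm x\in Q,\ \bm z\in\mathbb C^2).\label{eq:growth}
\end{gather}
Then $\lfloor n/2\rfloor$ points of each dataset suffice to estimate $\sum_{Q\in\mathcal Q}\int_QF_Q(\bp)$ within $n^{-\eta}\max_{Q\in\mathcal Q}t_Q$, with probability at least $1-n^{-5}$.
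\end{lmm}

\begin{lmm}\label{lem:signed}
Let $\omega_0=1/100$. There is an absolute constant $C_0$ such that, for every integer $m\ge1$, some real sequence $(\sigma_j)_{j\in\mathbb Z}$ satisfies:
\begin{itemize}
\item[(a)] $\sum_j\sigma_je^{\mathrm ij\omega}=0$ whenever $|\omega|\le\omega_0$;
\item[(b)] $\sum_j|\sigma_j|\le8^m+C_02^{-m}$ and $|\sigma_m-1|\le C_02^{-m}$;
\item[(c)] the sum of $j^2|\sigma_j|$ over $j\notin\{-m+1,\dots,0\}\cup\{m\}$ is at most $C_02^{-m}$.
\end{itemize}
\end{lmm}

Lemma \ref{lem:stable} says that an error inside the positive part is paid once, while an error outside it is paid in every round. We use Lemma \ref{lem:entire} with smoothed versions of the positive part, chosen so that nearly all of the smoothing error is of the first kind. Lemma \ref{lem:signed} yields two priors with many common moments, of which only one has appreciable mass at a positive location. The iteration reacts to that mass, but the sample cannot detect it.

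\begin{thm}[No lower bound on the density]\label{thm1}
Let $0<s\le1$ and $b=0$, and put $K=(n/\log n)^{s/(s+d)}$. For all $1\le k\le\infty$,
\[
\mathcal R(n,n',k)\asymp
\begin{cases}
\dfrac1{\log n}\Big(\dfrac kK\Big)^{\frac{s+d}{2s+d}}&(k\le K),\\[3mm]
\dfrac1{\log n}\Big(\dfrac kK\Big)^{1/2}&(K\le k\le K\log^2n),\\[3mm]
1&(k\ge K\log^2n).
\end{cases}
\]
In particular, the risk tends to zero if and only if $k=o\big(n^{s/(s+d)}(\log n)^{(s+2d)/(s+d)}\big)$.
\end{thm}

\begin{thm}[Positive density bounded below]\label{thm2}
Let $s>0$ and $0<b<1$. For all $1\le k\le\infty$,
\[
\mathcal R(n,n',k)\asymp\Big(\frac{\log n}n\Big)^{\frac s{2s+d}}\min\Big\{1,\frac{\log(k+1)}{\log n}\Big\}.
\]
\end{thm}

We denote the right-hand side of either theorem by $\psi(n,k)$. The lower bounds hold even when $p$ is known, so no amount of unlabeled data extends the number of usable rounds.

\paragraph{Role of $b$:} For bounded $k$, the two theorems give the same rate. This rate is below $(n\log n)^{-s/(2s+d)}$, which is the rate familiar for $L_1$ functionals. There is no conflict, since the matching lower bound of \citet{hjm} is for Besov balls larger than the H\"older ball.

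The two classes separate as $k$ grows. When $b>0$, a region of probability $1/k$ has small volume. Each doubling of $k$ then adds about the same amount to $\psi$, until it reaches the rate for $\pi$ itself. When $b=0$, such a region can have constant volume and density of order $1/k$. Estimation fails once this density falls to $1/(K\log^2n)$. The same scale occurs in the lower bound of \citet{hjww} for entropy over H\"older balls.

\subsection{Algorithm}
Algorithm \ref{alg} outlines the estimator behind the upper bounds. Appendix \ref{app:upper} specifies $h$, $\mathcal Q$ and $F_Q$, and proves that
\begin{equation}\label{eq:hp}
|\hat\pi^{(k)}-\pi^{(k)}|\le C_*\psi(n,k)\quad\text{with probability at least }1-n^{-3}
\end{equation}
for a constant $C_*$.

\begin{algorithm}[tb]
\caption{Debiased Alternate Estimation}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} the two datasets, the number of rounds $k$, and the initial value $w$.
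\STATE From $\lfloor n/2\rfloor$ points of each dataset, compute a piecewise polynomial estimate $\tbp=(\tilde p_+,\tilde p)$ on cubes of side $h$. Select the family $\mathcal Q$.
\FOR{$\kappa=0,1/n,\dots,1$}
\STATE On each $Q\in\mathcal Q$, replace $(g_\kappa)_+$ by a smoothed version $F_Q(\bp)$.
\STATE Estimate $\sum_{Q\in\mathcal Q}\int_QF_Q(\bp)$ from the unused points by Lemma \ref{lem:entire}.
\STATE Add $\sum_{Q\notin\mathcal Q}\int_Q(\kappa\tilde p_+-\lambda\tilde p)_+$ to obtain $\hat\phi(\kappa)$.
\ENDFOR
\STATE Extend $\hat\phi$ to $[0,1]$ by rounding $\kappa$ down to the grid.
\STATE {\bfseries Output:} $\hat\pi^{(k)}$, computed by the recursion in Lemma \ref{lem:stable}.
\end{algorithmic}
\end{algorithm}

Since every population iterate is at least $\pi$, the bound (\ref{eq:hp}) also lets the data choose the number of rounds.

\begin{crl}\label{cor}
In the setting of either theorem, let $\bar\pi$ be the minimum of $\hat\pi^{(k)}+C_*\psi(n,k)$ over $k=\infty$ and the powers of two $1\le k\le2n$. With probability at least $1-n^{-2}$,
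\[
0\le\bar\pi-\pi\le\inf_{1\le k\le\infty}\big\{\pi^{(k)}-\pi+4C_*\psi(n,k)\big\}.
\]
\end{crl}

Finally, the original algorithm attains the powers of $n$ and $k$ in Theorem \ref{thm1} without any debiasing.

\begin{thm}\label{thm3}
Let $0<s\le1$, $b=0$ and $k<\infty$. Run the empirical algorithm of \citet{kato} without restarts. As the model, use all functions $\X\to[0,1-\epsilon]$ that are constant on each cube of a grid of side $h\asymp(nk)^{-1/(2s+d)}$. Then
\[
\E|\hat\pi^{(k)}-\pi^{(k)}|\le C\big(k^{s+d}/n^s\big)^{1/(2s+d)}.
\]
\end{thm}

\section{Discussion and Conclusion}
We determined how the statistical cost of alternate estimation grows with the number of rounds. For Lipschitz densities, $n$ positive examples support about $n^{1/(d+1)}$ rounds, and Theorem \ref{thm1} gives the exact logarithmic correction. If the positive density is bounded below, there is no such limit, and the cost grows only logarithmically in $k$.

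These are worst-case statements. In our hard instances, the ratio $\lambda p/p_+$ lies near the initial value on part of the space, and particular distributions can be easier. Algorithm \ref{alg} uses the parameters of the class and is meant to establish the rates; we have not tested it numerically. Adapting to unknown smoothness and extending Theorem \ref{thm1} to $s>1$ remain open.

\appendix

\section{Proof of Lemma \ref{lem:stable}}
\begin{proof}
Put $a=4u/\lambda$. All iterates lie in $[0,1]$, so we may assume $u\le\lambda/2$. For $\kappa\in[0,1]$,
\begin{align*}
\int(g_\kappa+uS)_+&=\frac{\lambda-u}{\lambda}\,\phi\Big(\kappa+\frac{u(\lambda+\kappa)}{\lambda-u}\Big)\le\phi(\kappa+a),\\
\int(g_\kappa-uS)_+&=\frac{\lambda+u}{\lambda}\,\phi\Big(\kappa-\frac{u(\lambda+\kappa)}{\lambda+u}\Big)\ge\phi(\kappa-a).
\end{align*}
Hence (\ref{eq:sandwich}) gives
\[
T(\kappa+a)-a-u'\le\kappa-\hat\phi(\kappa)\le T(\kappa-a)+a+u'.
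\]
Suppose that $|\hat\pi^{(i)}-\pi^{(i)}|\le a+iu'$, which is true for $i=0$. Since $T$ is nondecreasing and $1$-Lipschitz,
\[
T(\hat\pi^{(i)}-a)\le T(\pi^{(i)}+iu')\le\pi^{(i+1)}+iu',
\]
and likewise $T(\hat\pi^{(i)}+a)\ge\pi^{(i+1)}-iu'$. Thus $\hat\pi^{(i)}-\hat\phi(\hat\pi^{(i)})$ is within $a+(i+1)u'$ of $\pi^{(i+1)}$. Projection onto $[0,1]$ does not increase this distance.
\end{proof}

\section{Proof of Lemma \ref{lem:entire}}
Let $\Pi_j$ be the $L_2$ projection onto the functions that are polynomials of degree at most $\ell$ on each cube of the grid of side $2^{-j}h$. Its kernel $\Pi_j(\bm x,\bm y)$ vanishes unless $\bm x$ and $\bm y$ lie in the same such cube. Scaling and Taylor's theorem give
\begin{equation}\label{eq:proj}
|\Pi_j(\bm x,\bm y)|\le C2^{jd}h^{-d},\qquad \sup_\X\|\Pi_j\bp-\bp\|\le Ch^s2^{-js}.
\end{equation}

We also recall a standard identity. Consider a Poisson process with finite intensity measure $\nu\mu$, where $\nu>0$, and bounded real functions $e_1,\dots,e_M$. Put $\theta_i=\int e_i\,\mathrm d\mu$ and $\Sigma_{ij}=\nu^{-1}\int e_ie_j\,\mathrm d\mu$. The monomial $\theta_{i_1}\cdots\theta_{i_l}$ has the unbiased estimator
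$\nu^{-l}\sum e_{i_1}(y_1)\cdots e_{i_l}(y_l)$,
where the sum is over ordered tuples of distinct points. By linearity, every real polynomial $P(\bm\theta)$ has an unbiased estimator $\hat P$, and
\begin{equation}\label{eq:fock}
\E\hat P^2=\E|P(\bm\theta+\bm Z)|^2 .
\end{equation}
Here $\bm Z=(\bm Z'+\mathrm i\bm Z'')/\sqrt2$, where $\bm Z'$ and $\bm Z''$ are independent $\mathcal N(0,\Sigma)$ vectors. Indeed, the exponential generating function of these estimators is $\mathcal G(\bm a)=\prod_y(1+\nu^{-1}\sum_ia_ie_i(y))$, and
\[
\E\,\mathcal G(\bm a)\mathcal G(\bm a')=e^{(\bm a+\bm a')^\top\bm\theta+\bm a^\top\Sigma\bm a'}=\E\, e^{\bm a^\top(\bm\theta+\bm Z)}e^{\bm a'^\top(\bm\theta+\bar{\bm Z})}.
\]
Comparing coefficients gives (\ref{eq:fock}).

The estimator below allows high degrees at coarse resolutions and only low degrees at fine ones. Truncation by resolution also appears in the higher-order estimators of \citet{robins}.

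\begin{proof}
\emph{A polynomial approximation.} Let $\alpha\le1$. Fix $Q\in\mathcal Q$ and $\bm x\in Q$, and write $t=t_Q$ and $\Phi(\bm z)=F_Q(\tbp(\bm x)+\bm z)-F_Q(\tbp(\bm x))$. Put
\[
\bm\Delta_0=\Pi_0\bp(\bm x)-\tbp(\bm x),\qquad \bm\Delta_j=(\Pi_j-\Pi_{j-1})\bp(\bm x)\quad(j\ge1).
\]
By (\ref{eq:t}) and (\ref{eq:proj}), $\|\bm\Delta_j\|\le Ct2^{-js}$ and $\sum_j\bm\Delta_j=\bp(\bm x)-\tbp(\bm x)$. For an integer $D$, let $P_{\bm x}(\bm z_0,\bm z_1,\dots)$ be the sum of the Taylor coefficients of orders $0,\dots,D$ of
\[
\zeta\mapsto\Phi\Big(\sum_{j\ge0}\zeta^{j+1}\bm z_j\Big)
\]
at $\zeta=0$. This is a real polynomial in $\bm z_0,\dots,\bm z_{D-1}$.

On the disc $|\zeta|\le r:=2^{s/2}$, we have $\|\sum_j\zeta^{j+1}\bm\Delta_j\|\le C_1t$. By (\ref{eq:growth}) and Cauchy's estimate, the coefficient of order $l$ at $\bm z_j=\bm\Delta_j$ is at most $tn^{\alpha(1+C_1)}r^{-l}$ in modulus. Take $D=\lceil\alpha(2+C_1)L/\log r\rceil$ and evaluate the series at $\zeta=1$. This gives
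\begin{equation}\label{eq:bias}
|P_{\bm x}(\bm\Delta)-\Phi(\bp(\bm x)-\tbp(\bm x))|\le Ctn^{-\alpha}.
\end{equation}
Cauchy's estimate on the smaller circle $|\zeta|=2^{-d}$ gives, for all complex arguments,
\begin{equation}\label{eq:small}
|P_{\bm x}(\bm z)|\le2^{dD+1}\,t\exp\Big\{\alpha L\Big(1+t^{-1}\sum_{j<D}2^{-jd}\|\bm z_j\|\Big)\Big\}.
\end{equation}

\emph{The second moment.} Take an independent $\mathrm{Poisson}(n/4)$ number of points from each dataset. Enough points are available except with probability $e^{-cn}$. Regard the result as one Poisson process on two copies of $\X$. Each $\bm\Delta_j$ is affine in $\bp$, so $P_{\bm x}(\bm\Delta)$ has an unbiased estimator $\hat P_{\bm x}$ as above. It uses only the points in $Q$.

By (\ref{eq:fock}), $\E\hat P_{\bm x}^2=\E|P_{\bm x}(\bm\Delta+\bm Z)|^2$. By (\ref{eq:proj}) and (\ref{eq:t}), each coordinate of $\bm Z_j$ has variance at most
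\[
C2^{jd}H_Q/(nh^d)\le C2^{jd}t^2/L .
\]
By the triangle inequality, $V=\sum_{j<D}2^{-jd}\|\bm Z_j\|$ therefore has sub-Gaussian norm at most $Ct/\sqrt L$. Hence $\E e^{2\alpha LV/t}\le2e^{C\alpha^2L}$, and (\ref{eq:small}) yields
\[
\E\hat P_{\bm x}^2\le Ct^2n^{C_2\alpha},
\]
where $C_2$ does not depend on $\alpha$. Fix $\alpha$ so that $8C_2\alpha\le d/(4s+2d)$. Then $\E\hat P_{\bm x}^2\le Ct^2N^{1/8}$.

\emph{Summation over the cubes.} Let $t_*=\max_{Q\in\mathcal Q}t_Q$ and $Y_Q=N\int_Q\hat P_{\bm x}\,\mathrm d\bm x$. The $Y_Q$ are independent, and $\E Y_Q^2\le Ct_*^2N^{1/8}$ by Jensen's inequality. Let $\bar Y_Q$ be $Y_Q$ clipped at $\pm t_*N^{1/4}$. Clipping changes the mean by at most $Ct_*N^{-1/8}$. Our estimator is
\[
\sum_{Q\in\mathcal Q}\Big(\int_QF_Q(\tbp)+\frac{\bar Y_Q}N\Big).
\]
By (\ref{eq:bias}), its bias is at most $Ct_*(n^{-\alpha}+N^{-1/8})$. By Hoeffding's inequality, it is within $t_*N^{-1/8}$ of its mean except with probability $2\exp(-N^{1/4}/2)$. The claim follows for a sufficiently small $\eta$.
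\end{proof}

\section{Proof of Lemma \ref{lem:signed}}
\begin{proof}
We use the polynomial
\[
q(z)=(1-z)^m\sum_{l=0}^{m-1}\binom{m-1+l}{l}z^l,
\]
known from the wavelet construction of \citet{daubechies}. The sum is a Taylor polynomial of $(1-z)^{-m}$, so $q(z)=1+O(z^m)$. The degree of $q$ is $2m-1$. The binomial coefficients add up to $\binom{2m-1}m\le4^m$, so the absolute values of the coefficients of $q$ add up to at most $8^m$.

Let $A(\omega)=e^{\mathrm im\omega}q(e^{-\mathrm i\omega})$. Its Fourier coefficient at $j=m$ is $1$, and its other nonzero coefficients lie at $j\in\{-m+1,\dots,0\}$. For complex $\omega$ with $|\omega|\le3\omega_0$,
\[
|A(\omega)|\le\big(4e^{6\omega_0}(e^{3\omega_0}-1)\big)^m\le2^{-m}.
\]
By Cauchy's estimate, $A$ and its first four derivatives are bounded by $C2^{-m}$ on $[-2\omega_0,2\omega_0]$.

Fix a smooth, even, real function $\chi$ that equals $1$ on $[-\omega_0,\omega_0]$ and vanishes outside $[-2\omega_0,2\omega_0]$, and extend it periodically. Integrating by parts four times shows that the $j$th Fourier coefficient of $\chi A$ is at most $C2^{-m}(1+|j|)^{-4}$ in modulus. Let $\sigma_j$ be the Fourier coefficients of $(1-\chi)A$. They are real because $A(-\omega)=\overline{A(\omega)}$ for real $\omega$. Properties (a)--(c) follow.
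\end{proof}

\section{Proof of Theorems \ref{thm1} and \ref{thm2}: Upper Bounds}\label{app:upper}
We prove (\ref{eq:hp}). This bounds the risk, since the error is at most $1$ and $\psi(n,k)\ge1/n$. It suffices to verify (\ref{eq:sandwich}) on the grid $\kappa\in\{0,1/n,\dots,1\}$, because rounding $\kappa$ changes $g_\kappa$ by at most $S/n$.

\paragraph{The pilot estimate.} Let $\tilde p_+(\bm x)$ and $\tilde p(\bm x)$ be the averages of $\Pi_0(\bm x,\cdot)$ over the first $\lfloor n/2\rfloor$ points of the two datasets. All our choices of $h$ satisfy $n^{d/(4s+2d)}\le N\le n$. Apply Bernstein's inequality to the coefficients in an orthonormal polynomial basis of each cube, and use (\ref{eq:proj}). With probability at least $1-n^{-4}$,
\begin{equation}\label{eq:pilot}
\sup_Q\|\tbp-\bp\|\le C\big(h^s+\sqrt{H_Qv}+v\big)\qquad\text{for every cube }Q.
\end{equation}
We condition on a pilot estimate satisfying (\ref{eq:pilot}) and apply Lemma \ref{lem:entire} once for each grid point. The total probability of failure is at most $n^{-3}$.

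\paragraph{Smoothing the positive part.} For an integer $m\ge2$, let $\xi$ have the Jackson-type density $\rho_m(y)=c_m(\sin y/y)^{2m}$. Then $\E\xi=0$ and $\E\xi^2<\infty$. Since $(\sin y/y)^{2m}\ge2/3$ for $|y|\le m^{-1/2}$, we have $c_m\le\sqrt m$. Consequently,
\[
\E(\xi-e)_+\le\sqrt m\int_e^\infty y^{1-2m}\,\mathrm dy\le e^{2-2m}.
\]
For $\delta>0$, let $G(y)=\E(y+\delta\xi)_+$. Jensen's inequality and the last bound give
\begin{equation}\label{eq:G}
y_+\le G(y)\le(y+e\delta)_++\delta e^{2-2m}.
\end{equation}

The function $G$ is entire, because $G''(z)=\delta^{-1}\rho_m(z/\delta)$. On the real line, $0\le G'\le1$. Integrating $G''$ vertically and using $|\sin z/z|\le e^{|\mathrm{Im}\,z|}$, we obtain $|G'(z)|\le e^{2m|\mathrm{Im}\,z|/\delta}$. Thus $|G(y+z)-G(y)|\le|z|e^{2m|z|/\delta}$ for real $y$. It follows that
\begin{equation}\label{eq:F}
F_Q(\bm z)=G(\kappa z_1-\lambda z_2)\qquad\text{with}\qquad\delta=\frac{4mt_Q}{\alpha L}
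\end{equation}
satisfies (\ref{eq:growth}) as soon as $\alpha L\ge2$.

\begin{proof}[Upper bound in Theorem \ref{thm1}]
Here $\ell=0$, so $\tbp$ is a pair of histograms. Put
\begin{equation}\label{eq:h1}
k_0=\min(k,K),\qquad h\asymp\Big(\frac L{nk_0}\Big)^{1/(2s+d)},\qquad u=\frac{\sqrt{kv}}L .
\end{equation}
Direct calculation gives
\begin{equation}\label{eq:rel}
v\asymp k_0h^{2s},\qquad k_0h^s\asymp(k_0/K)^{\frac{s+d}{2s+d}}\le1,\qquad\psi(n,k)\asymp\min(1,u).
\end{equation}
In particular, $v\le Ch^s\le C/k_0$. We may assume $u\le1$, since otherwise any output in $[0,1]$ suffices.

Let $M_Q$ be the value of $\tilde p_++\tilde p+1/k_0$ on $Q$. The oscillation of $S$ on $Q$ is at most $C/k_0$, and the right-hand side of (\ref{eq:pilot}) is at most $H_Q/2+C/k_0$. Hence
\[
H_Q\le CM_Q,\qquad M_Q\le C_3(S+1/k_0)\ \text{ on }Q .
\]
Also, $h^s+v\le C\sqrt{v/k_0}\le C\sqrt{M_Qv}$. Therefore (\ref{eq:t}) holds with
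\[
t_Q=C_4\sqrt{M_Qv}=C_4uL\sqrt{M_Q/k}
\]
for a large constant $C_4$.

Call $Q$ \emph{sparse} if $k>K$ and $M_Q\le2C_3/K$. On every other cube, $M_Q\le C(S+1/k)$. Call such a cube \emph{heavy} if $M_Q>L^2/k$, and \emph{moderate} otherwise. Let $\mathcal Q$ consist of the moderate and sparse cubes. On each cube, we choose an integrand $J$ such that
\begin{equation}\label{eq:J}
(g_\kappa-CuS)_+-Cu/k\le J\le(g_\kappa+CuS)_++Cu/k .
\end{equation}

\emph{Heavy cubes.} Here $t_Q\le C_4uM_Q\le Cu(S+1/k)$. Hence the known function $J=(\kappa\tilde p_+-\lambda\tilde p)_+$ satisfies (\ref{eq:J}).

\emph{Moderate cubes.} Let $J=F_Q(\bp)$, where $F_Q$ is given by (\ref{eq:F}) with $m=2$. Then $\delta\le Cu\sqrt{M_Q/k}$, so $\delta\xi\le uM_Q+Cu\xi^2/k$. Therefore
\[
(g_\kappa)_+\le J\le(g_\kappa+uM_Q)_++Cu/k,
\]
which implies (\ref{eq:J}). On these cubes, $t_Q\le CuL^2/k$.

\emph{Sparse cubes.} Here $t:=t_Q\asymp v\asymp1/K$, so $\|\tbp\|\le Ct$ on $Q$ and $t\le Cu^2L^2/k\le CuL^2/k$. We smooth the square roots of the densities; square roots also serve for small probabilities in \citet{jhw}. Let $\xi$ and $\xi'$ be independent with density $\rho_2$. Put $\delta=C_5\sqrt t/L$ and
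\[
\Gamma(y,y')=\E\big((y+\delta\xi)^2-(y'+\delta\xi')^2\big)_+
=\iint\frac{(a^2-a'^2)_+}{\delta^2}\,\rho_2\Big(\frac{a-y}\delta\Big)\rho_2\Big(\frac{a'-y'}\delta\Big)\mathrm da\,\mathrm da'.
\]
Since $|\rho_2(z)|\le Ce^{4|\mathrm{Im}\,z|}(1+|\mathrm{Re}\,z|)^{-4}$, the integral defines an entire function with
\[
|\Gamma(y,y')|\le C(|y|^2+\delta^2)\,e^{4(|y|+|y'|)/\delta}.
\]
It is even in each variable. Hence $F_Q(\bm z)=\Gamma(\sqrt{\kappa z_1},\sqrt{\lambda z_2})$ is entire and has real Taylor coefficients. With $U=1+\|\bm z\|/t$, we obtain
\[
|F_Q(\tbp+\bm z)|\le CtU\,e^{CLU/C_5}.
\]
Thus (\ref{eq:growth}) holds for a large constant $C_5$ and large $n$.

Let $J=F_Q(\bp)$. Jensen's inequality gives $J\ge(g_\kappa)_+$. For $a\ge0$ and real $y$,
\[
(1-u)a-y^2/u\le(\sqrt a+y)^2\le(1+u)a+2y^2/u .
\]
Hence $J\le(g_\kappa+uS)_++C\delta^2/u$. Since $\delta^2\asymp v/L^2=u^2/k$, we again have (\ref{eq:J}).

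\emph{Conclusion.} Lemma \ref{lem:entire} estimates the integral of $J$ over $\mathcal Q$ within $Cn^{-\eta}uL^2/k\le u/k$. Integrating (\ref{eq:J}) now gives (\ref{eq:sandwich}) with $(Cu,Cu/k)$ in place of $(u,u')$. By Lemma \ref{lem:stable}, the error is at most $Cu$.
\end{proof}

\begin{proof}[Upper bound in Theorem \ref{thm2}]
Take $h\asymp(L/n)^{1/(2s+d)}$, so that $v\asymp h^{2s}$. By (\ref{eq:pilot}), condition (\ref{eq:t}) holds on every cube with a common value $t_Q=t\asymp h^s$.

Suppose that $k\le n^{\eta/2}$. Let $\mathcal Q$ contain all cubes, and use (\ref{eq:F}) with $m=\lceil\log k\rceil+2$. Then $\delta\asymp\psi(n,k)$, $e^{2-2m}\le1/k$, and $n^{-\eta}t\le\delta/k$. By (\ref{eq:G}), Lemma \ref{lem:entire} and $S\ge b$, condition (\ref{eq:sandwich}) holds with $u=e\delta/b$ and $u'=2\delta/k$. Lemma \ref{lem:stable} bounds the error by $C\delta$.

Suppose that $k>n^{\eta/2}$, so that $\psi(n,k)\asymp t$. Let $\mathcal Q$ be empty. Then (\ref{eq:sandwich}) holds with $u=t/b$ and $u'=0$, and the error is at most $Ct$. In this case $\hat\phi\ge0$, so the estimates converge as $k\to\infty$. Their limit handles $k=\infty$.
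\end{proof}

\section{Proof of Theorems \ref{thm1} and \ref{thm2}: Lower Bounds}
We use Le Cam's method with two priors on $\bp$. Suppose that the two laws of the data have total variation distance $o(1)$. Suppose also that, under the respective priors, $\pi^{(k)}$ lies with probability at least $0.9$ in two intervals separated by a gap. Then the minimax risk is at least a constant times that gap.

The density $p$ will be fixed, so the unlabeled data carry no information. We may replace the positive data by a Poisson process of intensity $2np_+$, since this process contains $n$ points except with probability $e^{-cn}$.

\paragraph{A family of densities.} Let $\X_1=\{x_1\le1/3\}$ and $\X_2=\{x_1\ge2/3\}$. Fix a smooth density $q_0$ on $\X$ that vanishes on $\X_1$ and is at least $1$ on $\X_2$. Take $1/h$ to be a multiple of $3$, so that $\X_1$ consists of $N_1=h^{-d}/3$ cubes.

Let $\varphi_i$ be a rescaled copy of a fixed smooth bump, supported in the interior of the $i$th cube. We require $0\le\varphi_i\le1$, with $\varphi_i=1$ on half of the volume of the cube. Let $\varphi_i'$ be its translate by $2/3$ in the first coordinate. For $\beta\in(b,1)$ and amplitudes $a_1,\dots,a_{N_1}$, define
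\[
p_+^0=\beta+(1-\beta)q_0,\qquad \lambda p=wp_+^0+(\lambda-w)q_0,\qquad p_+=p_+^0+\sum_ia_i(\varphi_i-\varphi_i').
\]
Suppose that $|a_i|\le h^s$ and $\beta+a_i\ge b$ for all $i$, and that $h$ is small. Then $p_+$ and $p$ are densities satisfying Assumption \ref{asm1} with $B=B_0(s,d)$. On the boundaries of the cubes in $\X_1$, we have $\lambda p=wp_+>0$. Hence $\pi\le w$, as Assumption \ref{asm2} requires.

On $\X_1$, we have $g_w=w\sum_ia_i\varphi_i$, and elsewhere $g_w\le0$. No step of (\ref{eq:T}) exceeds $\phi(w)$, so
\begin{equation}\label{eq:up}
w-\pi^{(k)}\le kh^d\sum_i(a_i)_+ .
\end{equation}
In particular, $\pi^{(k)}=w$ for all $k\le\infty$ if all amplitudes vanish.

Suppose instead that at least $M\ge1$ amplitudes equal some $\Delta>0$. On a set of volume $Mh^d/2$, we then have $g_\kappa=w\Delta-(w-\kappa)(\beta+\Delta)$. This is at least $w\Delta/2$ as long as $w-\kappa\le w\Delta/(2(\beta+\Delta))$. Therefore
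\begin{equation}\label{eq:down}
w-\pi^{(k)}\ge\min\Big\{\frac{w\Delta}{2(\beta+\Delta)},\ \frac{wkMh^d\Delta}4\Big\}.
\end{equation}

Fix an integer $m_0\ge1$ with $10C_02^{-m_0}\le w/96$. Put $D=\lceil e^2L\rceil$ and $\theta=\omega_0/(2D)$.

\begin{lmm}\label{lem:lower}
Let $k<\infty$, $m\ge m_0$ and $r,\gamma>0$. Suppose that $h\to0$, $N_1\le n$, and:
\begin{itemize}
\item[(i)] $2\sqrt\beta\,r+r^2\le h^s$, and either $b=0$ or $\beta-h^s\ge b$;
\item[(ii)] $r^2\le v/50$;
\item[(iii)] $m\theta\le1$ and $rm\theta\le\sqrt\beta$;
\item[(iv)] $\gamma\le9^{-m}$, $k\gamma\beta\le1$ and $N_1\gamma\to\infty$.
\end{itemize}
Then $\mathcal R(n,n',k)\ge c\,k\gamma m\sqrt\beta\,r/L$.
\end{lmm}

\begin{proof}
Take $\sigma$ from Lemma \ref{lem:signed}. Then $\sum_j\sigma_j=0$, $\sum_j|\sigma_j|\le9^m$ and $\sigma_m\ge1/2$. Let $\mu_1$ and $\mu_0$ give masses $\gamma(\sigma_j)_+$ and $\gamma(-\sigma_j)_+$ to each integer $j$, and complete them to probability measures by adding mass at $0$. The added masses are equal, so $\mu_1-\mu_0=\gamma\sigma$.

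The two priors draw $j_1,\dots,j_{N_1}$ independently from $\mu_0$ or $\mu_1$ and set $a_i=a(j_i)$, where
\[
a(j)=\big(\sqrt\beta+r\sin(\theta j)\big)^2-\beta .
\]
These amplitudes are admissible by (i).

\emph{Separation.} Put $\delta=\sqrt\beta\,r\theta$. By (iii), we have $a(j)\le0$ for $-m<j\le0$, and $a(j)\le3\delta j^2$ for all $j$. Moreover, $\Delta=a(m)$ satisfies $\Delta\ge\delta m$ and $\beta+\Delta\le4\beta$.

The measure $\mu_0$ has no mass at $m$, so Lemma \ref{lem:signed}(c) gives $\E_{\mu_0}(a_i)_+\le3C_02^{-m}\gamma\delta$. By (\ref{eq:up}) and Markov's inequality, with probability at least $0.9$,
\[
w-\pi^{(k)}\le10C_02^{-m}k\gamma\delta\le wk\gamma\delta/96 .
\]
Under $\mu_1$, the number of indices with $j_i=m$ is binomial with mean at least $N_1\gamma/2\to\infty$. With probability at least $0.9$, it is at least $N_1\gamma/4$. Then (\ref{eq:down}) and (iv) give
\[
w-\pi^{(k)}\ge\min\Big\{\frac{w\delta m}{8\beta},\frac{wk\gamma\delta m}{48}\Big\}=\frac{wk\gamma\delta m}{48}.
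\]
The gap is at least $wk\gamma\delta m/96$, which has the claimed order.

\emph{Indistinguishability.} Consider the Poisson process on the $i$th cube and its translate. Let $\Lambda_a$ be the likelihood ratio of amplitude $a$ against the reference amplitude $r^2$. The reference density $p_+^*$ equals $\beta+r^2\varphi_i$ on the cube and is at least $1/2$ on the translate. Under the reference law,
\[
\E\Lambda_a\Lambda_{a'}=e^{I(a-r^2)(a'-r^2)},\qquad I=2n\int\frac{(\varphi_i-\varphi_i')^2}{p_+^*}\le\frac{10nh^d}{\beta+r^2}.
\]
Also, $(a(j)-r^2)^2\le(2\sqrt\beta\,r+r^2)^2\le5r^2(\beta+r^2)$. By (ii), we get $I(a(j)-r^2)^2\le L$ for all $j$.

For $l\le D$, the function $(a(j)-r^2)^l$ is a trigonometric polynomial in $j$ with frequencies at most $2D\theta=\omega_0$. By Lemma \ref{lem:signed}(a), it has the same mean under $\mu_0$ and $\mu_1$. Therefore
\begin{align*}
\E\Big(\int\Lambda_{a(j)}\,\mathrm d(\mu_1-\mu_0)\Big)^2
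&=\sum_{l>D}\frac{I^l}{l!}\Big(\int(a(j)-r^2)^l\,\mathrm d(\mu_1-\mu_0)\Big)^2\\
&\le4\sum_{l>D}\frac{L^l}{l!}\le4\sum_{l>D}e^{-l}\le4n^{-7}.
\end{align*}
Each pair of cubes thus contributes at most $n^{-3}$ to the total variation distance. The pairs are independent, there are at most $n$ of them, and the rest of the process does not depend on the amplitudes. The total distance is $o(1)$.
\end{proof}

\begin{proof}[Lower bound in Theorem \ref{thm1}]
Take $h$ as in (\ref{eq:h1}). For $k<\infty$, put
\[
\beta=\frac1{2k},\qquad m=m_0,\qquad\gamma=9^{-m_0},\qquad r=c_1\min(\sqrt v,L\sqrt\beta).
\]
By (\ref{eq:rel}), we have $\sqrt{\beta v}\le\sqrt{v/k_0}\le Ch^s$ and $v\le Ch^s$. Hence (i)--(iv) hold for a small constant $c_1$. Lemma \ref{lem:lower} gives
\[
\mathcal R(n,n',k)\ge c\sqrt k\,r/L\asymp\min(\sqrt{kv}/L,1)\asymp\psi(n,k).
\]

For $k=\infty$, take $\beta=n^{-2}$, and compare the amplitudes $a_i\equiv0$ with $a_i\equiv\beta$. The laws of the data are within $1/n$ in total variation. In the first case $\pi=w$, and in the second (\ref{eq:down}) gives $\pi\le3w/4$.
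\end{proof}

\begin{proof}[Lower bound in Theorem \ref{thm2}]
Take $\beta=(1+b)/2$, $h\asymp(L/n)^{1/(2s+d)}$ and $r=c_1h^s$, where $c_1$ is a small constant.

For $k\le N_1^{2/3}$, put $m=\max(m_0,\lfloor\log_9k\rfloor)$ and $\gamma=\min(9^{-m},1/k)$. Then $m\le L$ and $9^{-m_0}\le k\gamma\le1$, so (i)--(iv) hold. Lemma \ref{lem:lower} gives
\[
\mathcal R(n,n',k)\ge cmh^s/L\asymp\psi(n,k).
\]

For $N_1^{2/3}<k\le\infty$, let the first prior set all amplitudes to zero. Under the second, let each amplitude independently equal $r$ with probability $\gamma=N_1^{-2/3}$, and zero otherwise. Using zero as the reference amplitude in the likelihood calculation above, the $\chi^2$-divergence between the laws of the data is at most
\[
\big(1+\gamma^2e^{Cnh^dr^2}\big)^{N_1}-1 .
\]
For small $c_1$, we have $e^{Cnh^dr^2}\le N_1^{1/6}$, so this divergence tends to zero. Under the first prior, $\pi^{(k)}=w$. Under the second, at least $N_1\gamma/2$ amplitudes equal $r$ with probability tending to one. Since $k\gamma\ge1$, inequality (\ref{eq:down}) then gives $w-\pi^{(k)}\ge cr\ge c\,\psi(n,k)$.
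\end{proof}

\section{Proof of Corollary \ref{cor}}
\begin{proof}
With probability at least $1-n^{-2}$, the bound (\ref{eq:hp}) holds for all the $O(\log n)$ values of $k$ in the minimum. For each of them,
\[
\pi\le\pi^{(k)}\le\hat\pi^{(k)}+C_*\psi(n,k)\le\pi^{(k)}+2C_*\psi(n,k).
\]
Rounding any $k\le n$ up to a power of two does not increase $\pi^{(k)}$ and at most doubles $\psi(n,k)$. Any $k>n$ can be replaced by $\infty$, since then $\psi(n,k)=\psi(n,\infty)$.
\end{proof}

\section{Proof of Theorem \ref{thm3}}
\begin{proof}
Let $P_Q$ and $U_Q$ be the fractions of positive and unlabeled points in a cube $Q$. If the score on $Q$ is $f$, the cube contributes
\[
-\kappa P_Q\log f-(U_Q-\kappa P_Q)\log(1-f)
\]
to the empirical risk. The derivative in $f$ is $(U_Qf-\kappa P_Q)/(f(1-f))$. Hence every minimizer over $[0,\lambda]$ satisfies $U_Qf=\min(\kappa P_Q,\lambda U_Q)$. The algorithm is therefore the recursion of Lemma \ref{lem:stable} with $\hat\phi(\kappa)=\int(\kappa\tilde p_+-\lambda\tilde p)_+$, where $\tbp$ now denotes the histograms of the full datasets.

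For every $u>0$,
\[
\|\tbp-\bp\|\le u(S+1/k)+\frac{\|\tbp-\bp\|^2}{4u(S+1/k)} .
\]
Thus (\ref{eq:sandwich}) holds with $u'=u/k+V/(4u)$, where $V=\int\|\tbp-\bp\|^2/(S+1/k)$. Lemma \ref{lem:stable} is deterministic, so we may optimize over $u$. This gives $|\hat\pi^{(k)}-\pi^{(k)}|\le C\sqrt{kV}$.

The claimed bound is of order $kh^s$, so we may assume $kh^s\le1$. Then $H_Q\le C(S+1/k)$ on each cube $Q$. Since
\[
\E\|\tbp(\bm x)-\bp(\bm x)\|^2\le C\big(h^{2s}+H_Q/(nh^d)\big)\qquad(\bm x\in Q),
\]
we obtain $\E V\le C\big(kh^{2s}+1/(nh^d)\big)\le Ckh^{2s}$. By Jensen's inequality,
\[
\E|\hat\pi^{(k)}-\pi^{(k)}|\le Ckh^s\asymp\big(k^{s+d}/n^s\big)^{1/(2s+d)}.\qedhere
\]
\end{proof}

\end{document}
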